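\documentclass[a4paper,11pt]{scrartcl}
\usepackage[margin=2.5cm]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathcal W_2}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\tO}{\tilde O}
\DeclareMathOperator{\supp}{supp}
\numberwithin{equation}{section}

\title{Breaking the Factor Two for Multi-Marginal Optimal Transport and Wasserstein Barycenters in Subquadratic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-marginal optimal transport (MOT) with squared Euclidean cost, and with it the free-support Wasserstein barycenter problem, can be approximated within a factor of $2$ by coupling every input measure to a randomly chosen one.
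For $N$ measures with $n$ atoms in arbitrary dimension $d$, the known way to a smaller factor leads through a linear program with $Nn^3$ variables.
We show that the factor $2$ can be beaten in truly subquadratic time: there are a constant $\kappa>0$ and a randomized algorithm that computes a $1.98$-approximate barycenter and an exactly feasible $1.98$-approximate MOT plan in time $\tO(Ndn^{2-\kappa})$.
The algorithm shrinks input atoms towards randomly sampled centers and selects among the resulting points by network flows.
We also settle a conjecture of von Lindheim on the greedy MOT algorithm. Its worst-case ratio is of order $N$ for sorted weights, and for equal weights in random order it converges to $\sinh(\pi)/\pi=3.676\ldots$
\end{abstract}

\section{Introduction}

Multi-marginal optimal transport (MOT) with squared Euclidean cost \cite{GS98} asks for a coupling of $N$ probability measures under which the coupled points lie as close together as possible.
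It is equivalent to finding a Wasserstein barycenter \cite{AC11,ABM16}, a standard way of averaging images, shapes and distributions \cite{PC19}.
For measures with $n$ atoms in $\R^d$, both problems are solvable in polynomial time if $d$ is fixed \cite{AB21} and NP-hard otherwise \cite{AB22}.
In high dimension, the question is therefore which accuracy can be had at which price.

Von Lindheim \cite{L22} proposed to pay no more than $N-1$ two-marginal transport problems.
His \emph{reference algorithm} couples all measures to one of them. With a random reference it has expected approximation ratio $2$, and this bound is asymptotically tight.
His \emph{greedy algorithm} couples each measure to the mean of its predecessors.
It is more accurate in his experiments, but the proven bounds were only $O(N^2)$, and $O(N)$ in random order. He conjectured that both can be improved.
The factor $2$ is also the guarantee of Borgwardt's linear program \cite{B22} and of the pairwise algorithm in \cite{L23}.
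For the barycenter, it is already attained by the plain mixture of the inputs, which takes no computation at all \cite{L22}.

Smaller factors were obtained by Wang and Xie \cite{WX25}.
They optimize over the $n^t$ averages of atoms from $t$ sampled measures and reach the ratio $1+1/t$.
The first nontrivial case $t=2$ is a linear program with $Nn^3$ transport variables, for which they give the running time $\tO(N^3dn^5)$.
On the other hand, Andoni and Zhang \cite{AZ23} showed that two-marginal Euclidean transport can be approximated to any fixed relative accuracy in subquadratic time; see \cite{APSZ26} for later developments.
To our knowledge, it was open whether a ratio bounded away from $2$, uniformly in $N$ and $d$, is possible even in nearly quadratic time.

We show that the ratio $1.98$ is possible in time $\tO(Ndn^{2-\kappa})$ for some $\kappa>0$.
For $d=n^{o(1)}$, this is less than it takes to write down the cost matrices of the reference algorithm.
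The idea is that the factor $2$ is the price of estimating the mean of a tuple of the optimal plan by one of its points.
As in the James--Stein estimator \cite{JS61}, this estimate improves when it is shrunk towards any independent point at a comparable distance.
That point need not belong to the tuple.
If $D$ atoms lie near the tuple, then a random sample of about $n/D$ atoms contains a suitable center, and each shrunken point needs exact transport costs to only $D$ targets.
This gives about $n$ arcs per atom instead of $n^2$.
A distinction between sparse and dense neighborhoods then saves a further power of $n$.
Such trade-offs between neighborhood size and sampling rate are familiar from approximate shortest paths \cite{ACIM99,TZ05}.

We also determine the behavior of the greedy algorithm.
Both of its bounds improve by a factor of order $N$, as conjectured. In random order, however, the limiting ratio is exactly $\sinh(\pi)/\pi$, so this algorithm does not break the factor $2$.

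Section~\ref{sec:flows} relates MOT and barycenters to flows in sparse networks.
Section~\ref{sec:alg} contains the new algorithm, its analysis and the result on the greedy algorithm.
Section~\ref{sec:disc} discusses limitations. The remaining proofs are in the appendix.

\section{Relation of Barycenters, MOT and Network Flows}\label{sec:flows}

Let $\mu^1,\dots,\mu^N$ be probability measures on $\R^d$ with at most $n$ atoms each, and let $\lambda_1,\dots,\lambda_N$ be positive weights with sum one.
We write $\Pi(\cdot)$ for the set of couplings, $c(x,y)=\|x-y\|^2$ and $\W^2(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\langle c,\pi\rangle$. Closed balls are denoted by $B(x,R)$.
The MOT problem and the barycenter problem are to minimize
\[
\Phi(\pi)=\int\sum_{s<t}\lambda_s\lambda_t\|x_s-x_t\|^2\,d\pi
\qquad\text{and}\qquad
\Psi(\nu)=\sum_{i=1}^N\lambda_i\W^2(\nu,\mu^i)
\]
over $\pi\in\Pi(\mu^1,\dots,\mu^N)$ and over probability measures $\nu$, respectively.
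They have the same optimal value $\OPT$, see \cite{ABM16} and \cite[Sec.~2]{L22}, and clearly
\begin{equation}\label{eq:pair}
\OPT\ge\sum_{s<t}\lambda_s\lambda_t\W^2(\mu^s,\mu^t).
\end{equation}
For a tuple $(x_1,\dots,x_N)$ with mean $m=\sum_i\lambda_ix_i$, the integrand of $\Phi$ equals the variance $V=\sum_i\lambda_i\|x_i-m\|^2$, and
\begin{equation}\label{eq:var}
\sum_{i=1}^N\lambda_i\|x_i-s\|^2=V+\|s-m\|^2\qquad\text{for all }s\in\R^d.
\end{equation}

By a \emph{solution} we mean a discrete measure $\nu$ together with plans $\pi^i\in\Pi(\nu,\mu^i)$. Its \emph{cost} is $\sum_i\lambda_i\langle c,\pi^i\rangle$.
It represents the MOT plan $\tilde\pi$ obtained by drawing $s$ from $\nu$ and then each $x_i$ from $\pi^i$ conditionally on $s$.
By \eqref{eq:var}, the cost is an upper bound for both $\Psi(\nu)$ and $\Phi(\tilde\pi)$.

For running times, we assume that there is an integer $U\ge\max(N,n,d,100)$ such that all atoms lie in $\{-U,\dots,U\}^d$ and all masses and weights are multiples of $1/U$.
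We exclude the trivial case that all measures coincide. Then $\OPT\ge U^{-3}$ by \eqref{eq:pair}.
Arithmetic operations, rounding, elementary functions and uniform or Gaussian random numbers have unit cost.
The notation $\tO$ hides powers of $\log U$ and constants that depend on fixed accuracy parameters.
``With high probability'' means with probability at least $1-U^{-C}$ for any prescribed constant $C$.

Our algorithm describes both the admissible barycenters and their transport costs by sparse graphs.

\begin{definition}\label{def:net}
Let $\mu$ be one of the input measures and $E$ a finite set of \emph{candidates} $e$ with positions $s_e\in\R^d$.
A \emph{network model} of size $M\le U^{O(1)}$ consists of directed acyclic graphs $H_0,\dots,H_N$ with at most $M$ arcs each, whose paths have at most $\ell=O(\log U)$ arcs, such that the following holds.
\begin{enumerate}
\item[(i)] The graph $H_0$ has sources $\supp\mu$, sinks $E$ and arc weights $w_a>0$. Every source reaches $E$. Along any path from a source $x$ to a candidate $e$, the weight is constant and at least $\|x-s_e\|^2$.
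\item[(ii)] For $i\ge1$, the graph $H_i$ has sources $E$, sinks $\supp\mu^i$ and nonnegative arc lengths. The distance $c_i(e,y)$ from $e$ to $y$ is finite and at least $\|s_e-y\|^2$.
\end{enumerate}
Sources have no incoming and sinks no outgoing arcs. Weights and lengths are rational, with numerators and common denominator bounded by $U^{O(1)}$.
\end{definition}

Let $Z$ be the set of flows in $H_0$ that carry the supply $\mu$ to $E$.
A flow $f\in Z$ delivers a probability distribution $\nu_f$ on $E$, which we also view as a measure on the positions $s_e$.
Let $F_i(f)$ be the optimal cost of transporting $\nu_f$ to $\mu^i$ with cost $c_i$.
For any vector $f$ indexed by the arcs of $H_0$, put $\|f\|_w=\sum_aw_a|f_a|$.
For a flow $f$, let $\omega(f)$ be the same sum over the arcs that leave the sources.
Equivalently, $\omega(f)$ is the sum of mass times weight over a path decomposition of $f$. In particular, $\|f\|_w\le\ell\,\omega(f)$.

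A small error in a marginal can be far more expensive than $\OPT$, so approximate feasibility is of no use for a relative error bound.
The next lemma identifies a norm in which errors can be repaired cheaply.

\begin{lemma}\label{lem:stable}
For $f,f'\in Z$, one can compute in time $\tO(M)$ a coupling of $\nu_f$ and $\nu_{f'}$ with $O(M)$ atoms and squared Euclidean cost at most $2\|f-f'\|_w$.
\end{lemma}
\begin{proof}
As long as both flows are positive on some source--sink path, subtract the largest possible common amount along it, and couple this mass with itself.
This is a blocking flow computation, which takes time $O(M\ell)$ by depth-first search.
The remaining flows $g,g'$ have equal supplies and satisfy $g-g'=f-f'$.

Every path in a decomposition of $g$ contains an arc with $g'_a=0$, and on such an arc $g_a=(f_a-f'_a)_+$.
Weights are constant along paths, so $\omega(g)\le\sum_aw_a(f_a-f'_a)_+$.
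Adding the symmetric bound gives $\omega(g)+\omega(g')\le\|f-f'\|_w$.
At each source, match the paths of $g$ to those of $g'$ by the north-west corner rule.
The endpoints of matched paths of weights $w,w'$ have squared distance at most $2w+2w'$. The total cost is thus at most $2\omega(g)+2\omega(g')$.
\end{proof}

We use two published results.
First, a minimum-cost flow in a graph with $M$ arcs and integer data bounded by $U^{O(1)}$ can be computed in time $\tO(M^{1+o(1)})$ \cite{CKL22,BCK23}.
Optimal dual potentials are shortest-path distances in the residual graph and are found, with high probability, in time $\tO(M)$ \cite{BNW22}.
Second, entropic mirror descent on the probability simplex in $\R^k$, fed with any vectors $g_1,\dots,g_T$ of maximum norm at most $C$, produces iterates $p_t$ with
\begin{equation}\label{eq:md}
\frac1T\sum_{t=1}^T\langle g_t,p_t-p\rangle\le C\sqrt{2\ln(k)/T}
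\end{equation}
for every $p$ in the simplex \cite{BT03}.
Optimizing barycenter weights through dual potentials goes back to \cite{CD14}. The penalty in the following proof keeps the subgradients bounded on the right scale.

\begin{proposition}\label{prop:solver}
Fix a rational $\varepsilon\in(0,1)$. Given a network model, one can compute with high probability, in time $\tO(NM^{1+o(1)})$, a solution whose plans have $O(M)$ atoms each and whose cost is at most
\[
(1+\varepsilon)\min_{f\in Z}\Big(\sum_{i=1}^N\lambda_iF_i(f)+\varepsilon\,\omega(f)\Big).
\]
\end{proposition}
\begin{proof}
Let $f^*$ attain the minimum and put $L=4/\varepsilon$. For an arbitrary vector $f\ge0$, define
\[
G_i(f)=\min_{f'\in Z}\big(F_i(f')+L\|f-f'\|_w\big),\qquad G=\sum_{i=1}^N\lambda_iG_i.
\]
To evaluate $G_i(f)$, join $H_0$ and $H_i$ along $E$ and replace each arc $a$ of $H_0$ by two parallel arcs.
One has capacity $f_a$ and cost $-Lw_a$, the other is uncapacitated and has cost $Lw_a$.
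Then $G_i(f)$ is $L\|f\|_w$ plus the minimum cost of a flow from $\mu$ to $\mu^i$.
By duality,
\[
G_i(f)=\max_\phi\Big(\int\phi\,d\mu^i-\int\phi\,d\mu+\sum_af_a\big(Lw_a-(\Delta_a\phi+Lw_a)_+\big)\Big).
\]
Here $\Delta_a\phi$ is the increase of the node potential $\phi$ along $a$, and on every uncapacitated arc the increase must not exceed the cost.
These constraints do not depend on $f$, and they include $\Delta_a\phi\le Lw_a$.
Hence $G$ is convex, and $N$ flow computations yield $G(f)$ and a subgradient $g$ with $|g_a|\le Lw_a$.

One of $O(\log U)$ powers of two satisfies $\|f^*\|_w\le b\le2\|f^*\|_w$, and we try them all.
In the variables $w_af_a/b$ and one slack variable, the set $\{f\ge0:\|f\|_w\le b\}$ is a simplex, and the subgradients have maximum norm at most $Lb$.
Run mirror descent there, computing $g_t$ at a rounding $\hat f_t$ of the iterate $f_t$ to multiples of a sufficiently small $U^{-O(1)}$. Then
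\[
G(\hat f_t)-G(f^*)\le\langle g_t,f_t-f^*\rangle+L\|\hat f_t-f_t\|_w .
\]
By \eqref{eq:md}, after $O(L^2\ell^2\varepsilon^{-2}\log U)=\tO(1)$ steps, the best vector $\hat f$ evaluated satisfies
\begin{equation}\label{eq:G}
G(\hat f)\le G(f^*)+\frac{\varepsilon b}{2\ell}\le\sum_{i=1}^N\lambda_iF_i(f^*)+\varepsilon\,\omega(f^*).
\end{equation}

Let $f^i\in Z$ attain $G_i(\hat f)$. Choose $j$ with minimal $\|f^j-\hat f\|_w$ and put $\nu=\nu_{f^j}$.
Since $\|f^j-f^i\|_w\le2\|f^i-\hat f\|_w$, Lemma~\ref{lem:stable} couples $\nu$ to $\nu_{f^i}$ at cost at most $4\|f^i-\hat f\|_w$.
A path decomposition of the flow in $H_i$ couples $\nu_{f^i}$ to $\mu^i$ at cost at most $F_i(f^i)$.
Compose the two couplings by the north-west corner rule. The resulting plan $\pi^i$ has $O(M)$ atoms, and
\[
\langle c,\pi^i\rangle\le(1+\varepsilon)F_i(f^i)+4(1+1/\varepsilon)\|f^i-\hat f\|_w=(1+\varepsilon)G_i(\hat f).
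\]
The assertion follows from \eqref{eq:G}.
\end{proof}

\section{Algorithms for MOT Approximation}\label{sec:alg}

Our main result is the following.

\begin{theorem}\label{thm:main}
There are an absolute constant $\kappa>0$ and a randomized algorithm with running time $\tO(Ndn^{2-\kappa})$ that returns, with high probability, a solution of cost at most $1.98\,\OPT$.
In particular, its measure $\tilde\nu$ and the MOT plan $\tilde\pi$ it represents satisfy
\[
\Psi(\tilde\nu)\le1.98\,\OPT\qquad\text{and}\qquad\Phi(\tilde\pi)\le1.98\,\OPT.
\]
\end{theorem}

By Proposition~\ref{prop:solver}, the task is to build a network model of subquadratic size that contains a good solution.

\subsection{Algorithm 1 -- Shrinkage Algorithm}

We need a compressed description of Euclidean balls.
The following lemma is a variant of the directed spanners of Andoni and Zhang \cite{AZ23}.
Since we also have to count and list the points in a ball, we prove it in this form in Appendix~\ref{app:range}.

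\begin{lemma}\label{lem:range}
For every $\varepsilon\in(0,1)$ there is $\alpha\in(0,1/2)$ with the following property.
Let $P,Q\subset\R^d$ have at most $k\le U^{O(1)}$ points each, and let $R>0$.
In time $\tO(dk+k^{2-\alpha})$, one can compute with high probability an ordering of $Q$ and sets $Q_R(p)$, $p\in P$, with
\[
Q\cap B(p,R)\subseteq Q_R(p)\subseteq Q\cap B(p,(1+\varepsilon)R).
\]
Each set is given as a disjoint union of intervals of the ordering, with $\tO(k^{2-\alpha})$ intervals in total.
\end{lemma}

From now on, fix
\[
\varepsilon=10^{-6},\qquad K=10^{11},\qquad\sigma=\alpha/3,\qquad D_*=n^{1-\sigma}.
\]
Let $\mathcal R$ be the set of powers of $1+\varepsilon$ in $[U^{-3},U^3]$.
All points below lie in $[-U,U]^d$ and have coordinates in $\frac1{1470}\mathbb Z$, so $\mathcal R$ covers all nonzero distances.
Applying Lemma~\ref{lem:range} for every $R\in\mathcal R$ gives three objects.

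\emph{Range graphs.}
Build a balanced binary tree over the ordering of $Q$, directed towards its leaves $Q$.
For each interval of $Q_R(p)$, join $p$ to $O(\log U)$ tree nodes whose leaves partition that interval.
In the resulting graph $T_R(P,Q)$, the point $p$ reaches exactly the leaves $Q_R(p)$.

\emph{Spanners.}
Let $S(P,Q)$ be the union of the graphs $T_R(P,Q)$, $R\in\mathcal R$, sharing only the nodes $P$ and $Q$.
The arcs of $T_R$ that leave $P$ get length $(1+\varepsilon)^2R^2$, and the others length zero.
Add an arc of length zero from $p$ to $q$ whenever the two points coincide.
This graph has $\tO(k^{2-\alpha})$ arcs, and the distance from $p$ to $q$ lies between $\|p-q\|^2$ and $(1+\varepsilon)^4\|p-q\|^2$.

\emph{Neighbor lists.}
For $D\ge1$, let $Q[p,D]$ be the set $Q_R(p)$ for the largest $R\in\mathcal R$ with $\#Q_R(p)\le D$, or the empty set if there is no such $R$.
It can be listed in time $\tO(D)$.
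For $\rho\in[U^{-1},U^2]$, considering the smallest $R\in\mathcal R$ with $R\ge\rho$ shows that
\begin{equation}\label{eq:list}
\#\big(Q\cap B(p,1.001\rho)\big)\le D\quad\Longrightarrow\quad Q\cap B(p,\rho)\subseteq Q[p,D].
\end{equation}

We abbreviate $Q^i=\supp\mu^i$. In Algorithm~\ref{alg:shrink}, candidates that are created in different ways are distinct, even if their positions agree.

\begin{algorithm}[htb]
\caption{Shrinkage algorithm (one run)}\label{alg:shrink}
\begin{enumerate}
\item \emph{Sampling.} Draw indices $u,v_1,\dots,v_K,j_1,\dots,j_K$ independently with distribution $\lambda$.
The \emph{anchors} are $X=Q^u\cup\bigcup_kQ^{v_k}$ and the \emph{centers} are $Y=\bigcup_kQ^{j_k}$.
Give each $z\in Y$ an independent uniform label $\xi_z\in(0,1)$.
\item \emph{Candidates.} For each anchor $x\in X$, create
\begin{itemize}
\item a \emph{plain} candidate at $x$,
\item a \emph{global} candidate at $x+\frac1{49}(z-x)$ for every $z\in Y$ with $\xi_z\le K/D_*$,
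\item a \emph{local} candidate at $x+\frac1{30}(z-x)$ for every $z\in Y[x,D_*]$.
\end{itemize}
\item \emph{The graphs $H_i$, $i\ge1$.} Connect the plain and global candidates to $Q^i$ by a spanner.
Add a copy of $S(X,Q^i)$ with new nodes for $X$ and with all lengths multiplied by $\frac{21}{20}$.
A local candidate $e$ with anchor $x$ and center $z$ gets
\begin{itemize}
\item a \emph{direct arc} of length $\|s_e-y\|^2$ to every $y\in Q^i[x,\min(D_*,K/\xi_z)]$,
\item a \emph{detour arc} of length $21\|s_e-x\|^2$ to the new node for $x$.
\end{itemize}
\item \emph{The graph $H_0$.} The sources are $Q^u$, with supply $\mu^u$.
For each $R\in\mathcal R$, take $T_R(X,Q^u)$ with reversed arcs and its own copy of $X$.
Join the copy of $x$ to every candidate $e$ with anchor $x$ and $\|s_e-x\|\le R$.
All these arcs get weight $9R^2$.
\item Return the solution given by Proposition~\ref{prop:solver}.
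\end{enumerate}
\end{algorithm}

\begin{proposition}\label{prop:size}
With probability at least $1-3\cdot10^{-5}$, all applications of Lemma~\ref{lem:range} succeed and steps 1--4 produce a network model of size $\tO(n^{2-\sigma})$ in time $\tO(Ndn^{2-\sigma})$.
\end{proposition}
\begin{proof}
Suppose that the applications of Lemma~\ref{lem:range} succeed, which holds with high probability.
A source--sink path in $H_0$ belongs to a single $R$, and its endpoints have distance at most $(2+\varepsilon)R\le3R$. Each source reaches its own plain candidate.
This gives part (i) of Definition~\ref{def:net}.
Part (ii) follows from the spanner property and $\|s-y\|^2\le21\|s-x\|^2+\frac{21}{20}\|x-y\|^2$.

We have $\#X,\#Y=O(n)$, so there are $O(n^{2-\sigma})$ local candidates.
The expected number of global candidates is $O(n^2/D_*)=O(n^{1+\sigma})$.
For all $i$ simultaneously, the number of direct arcs in $H_i$ is at most
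\[
\sum_{x\in X}\ \sum_{z\in Y[x,D_*]}\min(D_*,K/\xi_z).
\]
The lists $Y[x,D_*]$ do not depend on the labels, and $\E\min(D_*,K/\xi_z)\le K(1+\ln D_*)$. So this sum has expectation $\tO(n^{2-\sigma})$.
By Markov's inequality, each of these two random quantities exceeds $10^5$ times its expectation with probability at most $10^{-5}$.
If neither does, Lemma~\ref{lem:range} is only applied with $k=O(n^{1+\sigma})$, and $(1+\sigma)(2-\alpha)\le2-\sigma$.
Each position and each arc length is computed in time $O(d)$.
\end{proof}

\subsection{Relative Error of the Shrinkage Algorithm}

The next lemma is the core of the argument. It shows that the network model is likely to contain a good candidate for any fixed tuple.

\begin{lemma}\label{lem:tuple}
Fix a tuple of atoms $x_i\in Q^i$ with mean $m$ and variance $V>0$.
There is an event of probability at least $1-\varepsilon$, determined by the indices $v_k,j_k$ and the labels, with the following property.
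If it occurs and all applications of Lemma~\ref{lem:range} succeed, then some candidate $e$ with anchor $x$ satisfies
\[
\|x-m\|\le1.17\sqrt V,\qquad\|s_e-x\|\le\sqrt V,\qquad
\sum_{i=1}^N\lambda_ic_i(e,x_i)\le1.9796\,(1+\varepsilon)^4\,V.
\]
\end{lemma}
\begin{proof}
We have $U^{-1}\le\sqrt V\le U^{3/2}$, so \eqref{eq:list} applies to all radii used below.
For the calculation, we translate and rescale so that $m=0$ and $V=1$.
For every $z\in\R^d$ and $t\in\R$, we then have the shrinkage identity
\begin{equation}\label{eq:shrink}
\sum_{i=1}^N\lambda_i\|x_i+t(z-x_i)\|^2=(1-t)^2+t^2\|z\|^2.
\end{equation}
We call a set $I$ of indices \emph{large} if $\lambda(I)=\sum_{i\in I}\lambda_i\ge10^{-4}$.
A large set that depends only on the $j_k$ and the labels contains some $v_k$, except with probability at most $(1-10^{-4})^K$. The point $x_{v_k}$ is then an anchor.

\emph{Case 1: the set $\{i:\|x_i\|^2\le0.979\}$ is large.}
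We obtain an anchor $x$ with $\|x\|^2\le0.979$. By \eqref{eq:var}, its plain candidate has the required properties.

From now on, assume that this set is not large.
Since $\sum_i\lambda_i(\|x_i\|^2-0.979)=0.021$ and the negative terms sum to at least $-10^{-4}$, we get
\begin{equation}\label{eq:tail}
\sum_{i=1}^N\lambda_i\big(\|x_i\|^2-0.979\big)_+\le0.022.
\end{equation}
Put $D=\#(Y\cap B(0,4.4))$, and call $i$ \emph{crowded} if $\#(Q^i\cap B(0,4.4))>D$.
A crowded measure has strictly more atoms in this ball than each of $\mu^{j_1},\dots,\mu^{j_K}$.
By exchangeability, a further independent index with distribution $\lambda$ is crowded with probability at most $1/(K+1)$.
Hence, except with probability $10^4/(K+1)$, the set of crowded indices is not large. We assume this as well.
It implies $D\ge1$, since the indices with $\|x_i\|\le4.4$ have total weight above $0.9$.

\emph{Case 2: $\#(Y\cap B(0,6.9))>D_*$.}
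Except with probability $e^{-K}$, some center $z$ in this ball has $\xi_z\le K/D_*$. Take the one with the smallest label.
For $t=1/49$, the right-hand side of \eqref{eq:shrink} is at most $(48^2+6.9^2)/49^2<0.9795$.
By Markov's inequality, the set of $i$ with $\|x_i+t(z-x_i)\|^2\le0.9796$ is large.
We obtain an anchor $x$ whose global candidate $e$ with center $z$ has $\|s_e\|^2\le0.9796$.
Then $\|x\|\le(49+6.9)/48<1.17$ and $\|s_e-x\|\le(6.9+1.17)/49<1$.
The cost bound follows from \eqref{eq:var} and the spanner property.

\emph{Case 3: $\#(Y\cap B(0,6.9))\le D_*$.}
Let $z$ be the center in $B(0,4.4)$ with the smallest label.
Except with probability $e^{-K}$, we have $\xi_z\le K/D$, and thus
\begin{equation}\label{eq:D}
D\le\min(D_*,K/\xi_z).
\end{equation}
For $t=1/30$, the right-hand side of \eqref{eq:shrink} is at most $(29^2+4.4^2)/30^2<0.956$.
As before, we obtain an anchor $x$ such that $s=x+\frac1{30}(z-x)$ has $\|s\|^2\le0.96$. Consequently,
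\[
\|x\|\le\frac{30\cdot0.98+4.4}{29}<1.17,\qquad\|z-x\|\le5.57,\qquad40\|s-x\|^2\le1.38.
\]
Since $B(x,1.001\cdot5.57)\subseteq B(0,6.9)$, property \eqref{eq:list} gives $z\in Y[x,D_*]$.
So $s$ is the position of a local candidate $e$.

Suppose that $\|x_i\|\le2$ and that $i$ is not crowded.
Then $\|x_i-x\|\le3.17$, and the ball $B(x,1.001\cdot3.17)\subseteq B(0,4.4)$ contains at most $D$ points of $Q^i$.
By \eqref{eq:list} and \eqref{eq:D}, there is a direct arc from $e$ to $x_i$, so $c_i(e,x_i)=\|s-x_i\|^2$.

For the other indices we use the detour arc.
For any vectors $h$ and $y$,
\[
21\|h\|^2+\tfrac{21}{20}\|y\|^2-\|y-h\|^2=20\|h\|^2+\tfrac1{20}\|y\|^2+2\langle h,y\rangle\le40\|h\|^2+\tfrac1{10}\|y\|^2.
\]
With $h=s-x$ and $y=x_i-x$, this yields
\[
c_i(e,x_i)\le(1+\varepsilon)^4\big(\|s-x_i\|^2+\psi(\|x_i\|)\big),\qquad\psi(r)=1.38+\tfrac1{10}(r+1.17)^2.
\]
For $r\le2$ we have $\psi(r)\le2.4$.
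For $r\ge2$ we have $\psi(r)\le0.8(r^2-0.979)$, because this holds at $r=2$ and the right-hand side grows faster.
By \eqref{eq:var} and \eqref{eq:tail},
\[
(1+\varepsilon)^{-4}\sum_{i=1}^N\lambda_ic_i(e,x_i)\le1+0.96+2.4\cdot10^{-4}+0.8\cdot0.022<1.9796.
\]

The excluded events have total probability at most $10^4/(K+1)+e^{-K}+(1-10^{-4})^K\le\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix an optimal MOT plan. Assuming that steps 1--4 succeed, we define a flow $f\in Z$ by sending the mass of each tuple $(x_1,\dots,x_N)$ from the source $x_u$ to one candidate.
Sending it on to $x_i$ gives an upper bound for $F_i(f)$.

If $V>0$ and the event of Lemma~\ref{lem:tuple} occurs, we take the candidate given there.
It can be reached from $x_u$ in the part of $H_0$ that belongs to the smallest $R\in\mathcal R$ with $R\ge\|x_u-m\|+1.17\sqrt V$.
Since $\E\|x_u-m\|^2=V$, the weight $9R^2$ has expectation at most $9(1+\varepsilon)^2\,2.17^2\,V\le43V$.

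Otherwise, we take the plain candidate $e$ at $x_u$, along a path of weight at most $10U^{-6}\le\OPT$.
Then $\sum_i\lambda_ic_i(e,x_i)\le(1+\varepsilon)^4(V+\|x_u-m\|^2)$.
The index $u$ is independent of the event in Lemma~\ref{lem:tuple}, so this alternative contributes at most $2\varepsilon(1+\varepsilon)^4V$ in expectation.

All these bounds are random variables that depend only on step~1.
Summing over the tuples, whose variances average to $\OPT$, and applying Proposition~\ref{prop:solver}, we see that the cost of a successful run is bounded by a nonnegative random variable of expectation at most
\[
(1+\varepsilon)\big((1+\varepsilon)^4(1.9796+2\varepsilon)+44\varepsilon\big)\OPT<1.9797\,\OPT.
\]
By Markov's inequality, this variable is at most $1.98\,\OPT$ with probability at least $1.5\cdot10^{-4}$.
By Propositions~\ref{prop:size} and~\ref{prop:solver}, one run therefore finds such a solution in time $\tO(Ndn^{2-\sigma+o(1)})$ with probability at least $10^{-4}$.
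We perform $O(\log U)$ independent runs, abort those that exceed the time bound or meet an infeasible flow problem, and return the solution of least true cost.
This proves the theorem for any $\kappa\in(0,\sigma)$.
\end{proof}

\subsection{Algorithm 2 -- Greedy Algorithm}

We turn to the greedy algorithm of \cite[Sec.~3.2]{L22}. No assumption on the encoding of the input is needed here.
Put $S_r=\lambda_1+\dots+\lambda_r$.
Having coupled random points $X_i\sim\mu^i$ for $i<r$, the algorithm forms the law $\nu_{r-1}$ of their mean $\sum_{i<r}\lambda_iX_i/S_{r-1}$.
It then attaches $X_r$ by an optimal plan between $\nu_{r-1}$ and $\mu^r$.
Ties are broken without regard to the order of the remaining measures. We denote the output by $\pi^{\mathrm g}$.

For decreasing weights, the worst-case ratio was known to lie between $N/4-1/3$ and $(2N^2-5)/3$. For equal weights and random order, the known upper bound was about $11N/12$ \cite{L22}.
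Let
\[
P_r=\prod_{l=1}^r\Big(1+\frac1{l^2}\Big),\qquad\text{so that}\qquad P_\infty=\frac{\sinh\pi}{\pi}
\]
by Euler's product formula.

\begin{theorem}\label{thm:greedy}
\begin{enumerate}
\item[(i)] For all weights, $\Phi(\pi^{\mathrm g})\le44\,\OPT/\lambda_1$. In particular, the worst-case ratio for decreasing weights is $\Theta(N)$.
\item[(ii)] Let $\gamma_N$ be the supremum of $\E\Phi(\pi^{\mathrm g})/\OPT$ over all instances, in any dimension, with $N\ge2$ equally weighted measures processed in uniformly random order. Then
\[
\frac1{N-1}\sum_{r=2}^N\Big(1-\frac1r\Big)P_{r-1}\le\gamma_N\le e^{4(1+\ln N)/N}P_\infty .
\]
Hence $\gamma_N\to\sinh(\pi)/\pi$. The instances for the lower bound approach it for all orders simultaneously.
\end{enumerate}
\end{theorem}

The proof is given in Appendices~\ref{app:upper} and~\ref{app:lower}.
The last statement means that for large $N$, even the best of all $N!$ greedy runs can be worse than the guarantee of the reference algorithm.

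\section{Discussion}\label{sec:disc}

The factor $2$ shared by the known fast barycenter algorithms is not a barrier for subquadratic time.
Theorem~\ref{thm:main} is an asymptotic statement. The exponent $\kappa$ is tiny, the hidden constants are very large, and we make no claim about practical performance.
The returned measure may also have $\tO(n^{2-\sigma})$ atoms, whereas the algorithms in \cite{L22} use at most $Nn$.

We have not optimized the constant $1.98$.
Much of the loss comes from the triangle inequality in Lemma~\ref{lem:tuple} and from the use of a single center.
It would be interesting to know whether the ratio $3/2$ can be reached in nearly quadratic time, and how small the exponent of $n$ can be for a ratio below $2$.

\appendix
\section{Proofs}

\subsection{Compressed Description of Balls}\label{app:range}

We combine random Fourier features \cite{RR07}, a perceptron covering argument as in \cite{Z02}, and bit sampling \cite{IM98}.

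\begin{proof}[Proof of Lemma~\ref{lem:range}]
\emph{Features.}
For a standard Gaussian vector $g$ and a uniform angle $\vartheta$, the function $\varphi(x)=\cos(\langle g,x\rangle/R+\vartheta)$ satisfies
\[
\E\,\varphi(p)\varphi(q)=\tfrac12\exp\big(-\|p-q\|^2/(2R^2)\big).
\]
Write $\tau+5\gamma$ and $\tau-5\gamma$ for the values at the distances $R$ and $(1+\varepsilon)R$. The number $\gamma\in(0,1/10)$ depends only on $\varepsilon$.
Using $h=O(\gamma^{-2}\log U)$ independent copies of $\varphi$, map each point $x$ to a vector $a_x\in[-1,1]^h$, and put $[a,b]=\langle a,b\rangle/h$.
By Hoeffding's inequality, with high probability all pairs $p\in P$, $q\in Q$ satisfy
\begin{equation}\label{eq:gap}
\begin{aligned}
\|p-q\|\le R&\ \Longrightarrow\ [a_p,a_q]>\tau+4\gamma,\\
\|p-q\|>(1+\varepsilon)R&\ \Longrightarrow\ [a_p,a_q]<\tau-4\gamma.
\end{aligned}
\end{equation}

\emph{Classes.}
Let $\beta=\gamma^2/2$ and draw a uniform sample $T$ of $\lceil k^\beta\rceil$ points of $P$, with replacement.
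For each $q\in Q$, start with $r=0$. As long as some $p\in T$ has $|[a_p,a_q-r]|>\gamma$, add $\pm\gamma a_p$ to $r$, with the sign of this inner product.
Each step lowers $[a_q-r,a_q-r]$ by at least $\gamma^2$, so there are at most $\gamma^{-2}$ steps.
Group the points of $Q$ by their sequence of steps. This takes time $\tO(k^{1+\beta})$ and gives at most $(2\lceil k^\beta\rceil+1)^{1/\gamma^2}=O(\sqrt k)$ classes.

Choose a representative in each class, let $\bar q$ be the one for $q$, and put $b_q=(a_q-a_{\bar q})/2\in[-1,1]^h$.
Then $|[a_p,b_q]|\le\gamma$ for all $p\in T$.
With high probability, $T$ meets each of the at most $k^2$ sets $\{p\in P:|[a_p,a_q-a_{q'}]|>2\gamma\}$ that has more than $Ck^{1-\beta}\log U$ elements, where $C$ is a suitable constant.
Therefore,
\begin{equation}\label{eq:few}
\#\{(p,q)\in P\times Q:|[a_p,b_q]|>\gamma\}=\tO(k^{2-\beta}).
\end{equation}

\emph{Exceptions.}
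Call $(p,q)$ \emph{exceptional} if $|[a_p,b_q]|\ge2\gamma$.
We list the exceptional pairs with positive inner product. The others are found in the same way with $-b_q$.
Let $l$ be the least integer with $(\frac{1+\gamma}2)^l\le k^{-\beta}$.
In one round, choose $l$ coordinates independently and uniformly. In every vector $a_p$ and $b_q$, round these $l$ entries independently to $\pm1$, preserving their means.
The strings for $p$ and $q$ agree with probability $\big(\frac{1+[a_p,b_q]}2\big)^l$.
By \eqref{eq:few}, the expected number of agreeing pairs is $\tO(k^{2-\beta})$. We find them by sorting and test each one.

An exceptional pair of positive sign agrees with probability at least $k^{-\beta\theta}/2$, where
\[
\theta=\frac{\ln((1+2\gamma)/2)}{\ln((1+\gamma)/2)}\in(0,1).
\]
So $\tO(k^{\beta\theta})$ rounds find all of them with high probability, in expected time $\tO(k^{2-\alpha})$ for $\alpha=\beta(1-\theta)$.
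Restarting whenever twice this bound is exceeded, at most $O(\log U)$ times, turns it into a bound that holds with high probability.

\emph{Output.}
Order $Q$ class by class.
If $(p,q)$ is exceptional, put $q$ into $Q_R(p)$ when $[a_p,a_q]\ge\tau$. Otherwise, do so when $[a_p,a_{\bar q}]\ge\tau$.
In the second case, $[a_p,a_{\bar q}]$ differs from $[a_p,a_q]$ by less than $4\gamma$. Hence \eqref{eq:gap} gives both inclusions.
Each $Q_R(p)$ is a union of classes, modified at the exceptional pairs. The number of intervals and the time to find them are thus $\tO(k^{3/2}+k^{2-\beta})$.
\end{proof}

\subsection{Greedy Algorithm -- Upper Bounds}\label{app:upper}

Let $\Phi_r$ be the MOT cost of $(X_1,\dots,X_r)$ for the weights $\lambda_i/S_r$, and let $t_r=\lambda_r/S_r$.
As in \cite{L22}, identity \eqref{eq:var} gives $\Phi_1=0$ and
\begin{equation}\label{eq:rec}
\Phi_r=(1-t_r)\Phi_{r-1}+t_r(1-t_r)\W^2(\nu_{r-1},\mu^r).
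\end{equation}
For equal weights and the order $i_1,\dots,i_N$, this sums to
\begin{equation}\label{eq:sum}
\Phi(\pi^{\mathrm g})=\frac1N\sum_{r=2}^N\Big(1-\frac1r\Big)\W^2(\nu_{r-1},\mu^{i_r}).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:greedy}(i)]
Let $b_i$ be the Wasserstein distance from $\mu^i$ to an optimal barycenter, so that $\sum_i\lambda_ib_i^2=\OPT$.
Average the inequality $\W(\nu_{r-1},\mu^r)\le\W(\nu_{r-1},\mu^i)+b_i+b_r$ over $i<r$ with the weights $\lambda_i/S_{r-1}$.
By Cauchy--Schwarz,
\[
\W(\nu_{r-1},\mu^r)\le\sqrt{\Phi_{r-1}}+D_r,\qquad D_r=\sqrt{\OPT/S_{r-1}}+b_r .
\]
Thus \eqref{eq:rec} implies $\Phi_r\le\Phi_{r-1}+t_r(1-t_r)\big(2D_r\sqrt{\Phi_{r-1}}+D_r^2\big)$.
Comparison with integrals gives $\sum_{r\ge2}\lambda_rS_r^{-3/2}\le2\lambda_1^{-1/2}$ and $\sum_{r\ge2}\lambda_rS_r^{-2}\le\lambda_1^{-1}$.
Using $t_r(1-t_r)=\lambda_rS_{r-1}/S_r^2$ and Cauchy--Schwarz again, we get
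\[
\sum_{r\ge2}t_r(1-t_r)D_r\le3\sqrt{\OPT/\lambda_1},\qquad
\sum_{r\ge2}t_r(1-t_r)D_r^2\le4\,\OPT/\lambda_1 .
\]
Write $\max_r\Phi_r=z^2\,\OPT/\lambda_1$ with $z\ge0$. Summing the recursion yields $z^2\le6z+4$, and so $z^2\le(3+\sqrt{13})^2<44$.
\end{proof}

In random order, the greedy algorithm is stochastic gradient descent without replacement.
The next proof adapts the usual one-step estimate for this method in Wasserstein space \cite{BFRT22,CMRS20}.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:greedy}(ii)]
Put $A_0=\OPT$ and $A_r=\E\,\W^2(\nu_r,\mu^{i_{r+1}})$ for $1\le r<N$. We claim that
\begin{equation}\label{eq:A}
A_r\le\Big(1+\frac1{r^2}+\frac2{r(N-r)}\Big)A_{r-1}.
\end{equation}
For $r=1$, this reads $A_1\le\frac{2N}{N-1}\OPT$ and follows from \eqref{eq:pair}.

For $r\ge2$, condition on the first $r-1$ steps.
For each of the $N-r+1$ remaining indices $j$, take the plan between $\nu_{r-1}$ and $\mu^j$ that the algorithm would choose, and glue these plans along $\nu_{r-1}$.
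This gives random vectors $m\sim\nu_{r-1}$ and $m+v_j\sim\mu^j$ with $\|v_j\|_{L^2}=\W(\nu_{r-1},\mu^j)$.
If $i_r=i$, then $\nu_r$ is the law of $m+v_i/r$, so
\[
\W^2(\nu_r,\mu^j)\le\|v_j\|_{L^2}^2+\frac1{r^2}\|v_i\|_{L^2}^2-\frac2r\langle v_i,v_j\rangle_{L^2}.
\]
Average over the ordered pairs $i\ne j$ of remaining indices and use $\sum_{i\ne j}\langle v_i,v_j\rangle_{L^2}\ge-\sum_i\|v_i\|_{L^2}^2$. This proves \eqref{eq:A}.

Since $\sum_{r=1}^{N-1}\frac2{r(N-r)}\le4(1+\ln N)/N$, every $A_r$ is at most $e^{4(1+\ln N)/N}P_\infty\OPT$. Now apply \eqref{eq:sum}.
\end{proof}

\subsection{Greedy Algorithm -- Lower Bound}\label{app:lower}

We first construct periodic point sets on which each greedy step is orthogonal to all earlier ones.
Then we wrap them around large circles, as was done with a single circle in \cite{L22}.

Fix rationals $0<a_1<\dots<a_{N-1}$ with $a_1<2$ and $a_r<(1+r^{-2})a_{r-1}$. They can be chosen arbitrarily close to $P_1,\dots,P_{N-1}$.
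For $2\le s\le N$, they satisfy
\begin{equation}\label{eq:a}
a_{s-1}\le a_1\prod_{l=2}^{s-1}\Big(1+\frac1l\Big)=\frac s2\,a_1 .
\end{equation}

A \emph{word} is a sequence $w=(i_1,\dots,i_r)$ of distinct indices in $\{1,\dots,N\}$, where $r=|w|\ge1$, and $i_1<i_2$ if $r\ge2$.
Its \emph{color} is its last letter, and $w|l$ is its prefix of length $l\le r$.
Take pairwise orthogonal vectors $v_w$ with $\|v_w\|^2=1$ if $r=1$ and $\|v_w\|^2=a_{r-1}$ otherwise. Put
\[
y_w=v_w+\sum_{l<r}\frac{v_{w|l}}l,\qquad m_w=\sum_{l\le r}\frac{v_{w|l}}l=\frac1r\sum_{l\le r}y_{w|l}.
\]
The $y_w$ are linearly independent.
Let $Y_j$ be the set of integer combinations $\sum_un_uy_u$ whose coefficients sum to $1$ over the words of color $j$ and to $0$ over those of every other color.
It is a coset of the lattice $\Gamma$ on which all color sums vanish.

\begin{lemma}\label{lem:near}
Let $w$ be a word of length $r$ such that appending $j$ gives a word $wj$.
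Then $y_{wj}$ is the unique point of $Y_j$ nearest to $m_w$, and its squared distance is $a_r$.
\end{lemma}
\begin{proof}
Note that $y_{wj}-m_w=v_{wj}$. Let $\sum_un_uy_u\in Y_j$ be arbitrary and write
\[
\zeta=\sum_un_uy_u-m_w=\sum_u\zeta_uv_u,\qquad
\zeta_u=n_u+\frac{N_u-\mathbf 1[u\text{ is a prefix of }w]}{|u|},
\]
where $N_u$ is the sum of the coefficients $n_{u'}$ over the proper extensions $u'$ of $u$.
Call $u$ \emph{terminal} if it is not a prefix of $w$, if $n_u\ne0$, and if the coefficients vanish on all proper extensions of $u$. Then $\zeta_u=n_u$.
A terminal word exists, since no prefix of $w$ has color $j$.

Let $C$ be the contribution to $\|\zeta\|^2$ of all words other than $w|2,\dots,w|r$.
A terminal word of length $l\ge2$ gives $C\ge a_{l-1}$.
A terminal word of length one gives $C\ge2>a_1$, because the $\zeta_u$ with $|u|=1$ are integers with sum zero.
In any case, $C\ge a_1$.

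Let $s\le r$ be maximal such that $w|s$ or one of its extensions has a nonzero coefficient $n_u$, and put $s=1$ if there is no such index.
For $s<l\le r$ we have $\zeta_{w|l}=-1/l$, which contributes $a_{l-1}/l^2>a_l-a_{l-1}$.
Together, these words contribute at least $a_r-a_s$, and strictly more if $s<r$.
We show that all other words contribute at least $a_s$.
\begin{itemize}
\item If $s=1$, this follows from $C\ge a_1$.
\item If $s\ge2$ and a proper extension of $w|s$ has a nonzero coefficient, then by maximality of $s$ there is a terminal proper extension of $w|s$. Hence $C\ge a_s$.
\item Otherwise, $\zeta_{w|s}=n_{w|s}-1/s$ with $n_{w|s}\ne0$. By \eqref{eq:a}, the contribution is at least
\[
(1-1/s)^2a_{s-1}+a_1\ge(1+s^{-2})a_{s-1}>a_s.
\]
\end{itemize}
Thus $\|\zeta\|^2\ge a_r$.
Equality forces $s=r$ and $\zeta=\pm v_u$ for a word $u$ of length $r+1$, which extends $w$ if $r\ge2$.

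If $r\ge2$ and $u=wk$, then $m_w\pm v_u=m_w\pm(y_{wk}-m_w)$ has sum $\pm1$ over color $k$. So the sign is positive and $k=j$.
If $w=(i)$ and $u=(k,l)$, the point is $y_{(i)}\pm(y_{(k,l)}-y_{(k)})$.
Since $i<j$ and $k<l$, the color sums again force the positive sign and $u=wj$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:greedy}(ii)]
The lattice $\Gamma$ has a rational Gram matrix, so it contains an orthogonal basis $b_1,\dots,b_k$ of its span.
For $q\in\mathbb N$, define a map $J_q$ as follows.
It replaces the coordinate $z$ along $b_l/\|b_l\|$ by the point $\varrho_l(\cos(z/\varrho_l),\sin(z/\varrho_l))$, where $\varrho_l=q\|b_l\|/(2\pi)$, and it keeps the component orthogonal to $\Gamma$.
Under $J_q$, the translations by $\Gamma$ become a finite group $G$ of rotations.
Let $\mu^j$ be the uniform distribution on the $G$-orbit $J_q(Y_j)$.

As $q\to\infty$, the map $J_q-J_q(0)$ converges locally uniformly to a linear isometry.
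Moreover, each point of $J_q(Y_j)$ has a preimage $y\in Y_j$ with coordinates $|z|\le\pi\varrho_l$, and for it $\|J_q(y)-J_q(0)\|\ge\frac2\pi\|y\|$.
Hence only a fixed finite subset of $Y_j$ can provide a nearest atom to the point $m^q_w=\frac1r\sum_{l\le r}J_q(y_{w|l})$.
By Lemma~\ref{lem:near}, for large $q$ and all words $wj$, the unique nearest atom of $\mu^j$ is $J_q(y_{wj})$, at squared distance $a_r+o(1)$.

Consider any order $i_1,\dots,i_N$ with $i_1<i_2$. Suppose that $\nu_r$ is the law of $gm^q_w$, where $w=(i_1,\dots,i_r)$ and $g$ is uniform in $G$. This holds for $r=1$.
For $j=i_{r+1}$, the law of $(gm^q_w,gJ_q(y_{wj}))$ is a plan between $\nu_r$ and $\mu^j$ that sends every atom to its unique nearest neighbor.
It is therefore the only optimal plan, and $\nu_{r+1}$ is the law of $gm^q_{wj}$.
Exchanging $i_1$ and $i_2$ changes neither the cost of the first plan nor $\nu_2$.
By \eqref{eq:sum}, every order thus gives
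\[
\Phi(\pi^{\mathrm g})=\frac1N\sum_{r=2}^N\Big(1-\frac1r\Big)a_{r-1}+o(1).
\]
On the other hand, the $y_{(i)}$ are orthonormal, so the law of $(gJ_q(y_{(1)}),\dots,gJ_q(y_{(N)}))$ is a feasible plan of cost $1-1/N+o(1)$.
Letting $q\to\infty$ and then $a_r\to P_r$ completes the proof.
\end{proof}

\end{document}
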